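# Topological Expressivity of ReLU Neural Networks up to Homeomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological expressivity of a neural network is usually measured by the Betti numbers of its decision region, and by this measure depth brings an exponential advantage. We replace Betti numbers by the homeomorphism type and determine, up to constant factors, how many ReLU neurons it takes to produce a prescribed space. Every simplicial complex of bounded dimension with $m$ simplices is homeomorphic to the decision region of a network with a bounded number of inputs. This network can have $O(m)$ neurons in one hidden layer, $O(\sqrt{m/L})$ neurons in $L$ hidden layers for $2\le L\le m^{1/3-\varepsilon}$, or $O((m\log m)^{1/3})$ neurons at unrestricted depth. Almost every homotopy type requires this many, with arbitrary real weights, and even among spaces with the Betti numbers of a point. Hence the advantage of depth is at most cubic for almost all spaces. We also identify the exceptions. Up to polynomials, the cost of a space is the size of its smallest triangulation if the depth is bounded, and, counted in bits, the size of the smallest Boolean circuit describing a triangulation if it is not.

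## 1 Introduction

A binary classifier splits its input space into two regions, and it can fit a data set faithfully only if these regions can take the shape of the data. This observation has motivated a line of work on how the architecture of a neural network limits the topology of the regions (Bianchini and Scarselli, 2014; Guss and Salakhutdinov, 2018; Naitzat et al., 2020). For ReLU networks, Ergen and Grillo (2024) bounded every Betti number from both sides. They found polynomial growth in the size of the network at bounded depth and exponential growth at unbounded depth.

Betti numbers stand in for a more direct question: *given a space, how large must a network be to have this space as its decision region?* They supply only a necessary condition. Ergen and Grillo ask what finer invariants would reveal, and whether some space is out of reach of two hidden layers at any width. We address these questions by working with the homeomorphism type itself.

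Let $\sigma(t)=\max\{0,t\}$, applied coordinatewise. A *network* on $\mathbb R^d$ with $L$ *hidden layers* is a composition
$$F=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1\colon\mathbb R^d\to\mathbb R$$
with affine maps $T_\ell$. Its *size* is the total number of hidden neurons, and its *weights* are the coefficients of the $T_\ell$, biases included. Its *decision region* is $D(F)=F^{-1}((-\infty,0])$.

**Definition 1.** Fix the input dimension $d$. For a compact polyhedron $X$, let $N_L(X)$ be the smallest size of a network on $\mathbb R^d$ with at most $L$ hidden layers whose decision region is homeomorphic to $X$. We write $L=\infty$ if the depth is unrestricted.

### 1.1 Main Results

Our main theorem gives matching upper and lower bounds. The upper bounds produce the homeomorphism type, while the lower bounds already hold for the homotopy type.

**Theorem 2.** *Fix $k\ge2$, $d\ge9(k+1)^2$ and $\varepsilon>0$, and put*
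$$\phi_L(m)=\begin{cases}m&\text{if }L=1,\\ \sqrt{m/L}&\text{if }2\le L\le m^{1/3-\varepsilon},\\ (m\log m)^{1/3}&\text{if }L=\infty.\end{cases}$$
*There are constants $c,C>0$ such that the following holds for all large $m$ and all these $L$.*

1. *Every simplicial complex $K$ of dimension at most $k$ with at most $m$ simplices satisfies $N_L(K)\le C\phi_L(m)$.*
2. *Of the homotopy types of such complexes, at most a fraction $2^{-cm\log m}$ occur among the decision regions of networks on $\mathbb R^d$ with at most $L$ hidden layers and size at most $c\phi_L(m)$. The same is true within the homotopy types that have the Betti numbers of a point.*

*If $L$ exceeds a constant depending on $k$ and $\varepsilon$, then both statements hold for every fixed $d\ge2k+1$.*

The dimension $2k+1$ is optimal, because some $k$-complexes do not embed in $\mathbb R^{2k}$. For comparison, $O(\log m)$ neurons suffice to make all Betti numbers larger than $m$ (Ergen and Grillo, 2024). Betti numbers therefore underestimate the size of a suitable deep network exponentially for almost every space.

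The second theorem shows that one hidden layer already reproduces the topology of any network, with at most one additional input. Call $F$ *stable* if $D(F)$ lies in the interior of a triangulated box such that $F$ is affine on every simplex and nonzero at every vertex. This is a form of the stability condition of Ergen and Grillo, imposed on the output neuron only. If $D(F)$ is bounded, then $F-\delta$ is stable for all small $\delta>0$.

**Theorem 3.** *Fix $d$, and let $F$ be a network on $\mathbb R^d$ of size $N\ge2$ with $L$ hidden layers.*

1. *There is a network $G$ on $\mathbb R^{d+1}$ with one hidden layer and size $N^{O(L)}$ such that forgetting the last coordinate is a homeomorphism $D(G)\to D(F)$.*
2. *If $F$ is stable, there is a network $G$ on $\mathbb R^d$ with one hidden layer and size $N^{O(L)}$ such that a homeomorphism of $\mathbb R^d$ carries $D(G)$ onto $D(F)$.*

The third theorem concerns individual spaces. Let $\tau(X)$ be the smallest number of simplices in a triangulation of $X$. A Boolean circuit *describes* a triangulation if the simplices have distinct binary names of equal length and, given two strings, the circuit decides whether they name simplices, outputs their dimensions, and decides whether the first is a face of the second. Let $\kappa(X)$ be the smallest size of such a circuit, inputs included. Let $B(X)$ be the smallest number of bits needed to write down a network on $\mathbb R^d$ with rational weights and decision region homeomorphic to $X$.

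**Theorem 4.** *Fix $k$ and $d\ge9(k+1)^2$. Every nonempty compact polyhedron $X$ of dimension at most $k$ satisfies*
$$\Omega\big(\tau(X)^{1/(dL+d)}\big)\le N_L(X)\le O(\tau(X)),\qquad \kappa(X)^{\Omega(1)}\le B(X)\le\kappa(X)^{O(1)}.$$
*The bounds on $B(X)$ hold for every fixed $d\ge2k+1$.*

Thus the spaces that have short deep networks but no small shallow ones are exactly those that need a large triangulation and admit one with a short description. This can happen without any homology.

**Corollary 5.** *There are $2$-complexes $X_n$ with the integral homology of a point that are homeomorphic to decision regions of networks of size $n^{O(1)}$ on $\mathbb R^5$. Every network on $\mathbb R^d$ with $L$ hidden layers whose decision region is homotopy equivalent to $X_n$ has size $\Omega(2^{n/(2dL)})$.*

### 1.2 Related Work

#### 1.2.1 Topology and Neural Networks

The closest earlier work is that of Ergen and Grillo (2024). We use the description of the canonical polyhedral complex by sign vectors (Grigsby and Lindsey, 2022; Masden, 2022). Lee et al. (2024) bound the widths needed to classify polytopal data sets in terms of their faces and Betti numbers. Beshkov (2026) realizes wedges and products of spheres, up to homotopy, as images of networks. We know of no earlier matching bounds for prescribed homeomorphism or homotopy types.

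#### 1.2.2 Expressivity of ReLU Neural Networks

Brunck et al. (2026) proved that two hidden layers represent every continuous piecewise linear function, and Zimmermann (2026) gave an explicit construction for the maximum. This already rules out a topological obstruction for two hidden layers. One hidden layer does not represent every such function (Mukherjee and Basu, 2017), and for approximation of functions there are exponential gaps between adjacent depths (Safran, 2026). Theorem 3 concerns one hidden layer and bounds the size in fixed dimension.

Theorem 2 is a topological counterpart of the theorems of Shannon (1949) and Lupanov (1958) on Boolean circuits. Its constructions use two known devices: storing $m$ numbers between two layers of width $O(\sqrt m)$ (Huang, 2003; Yun et al., 2019), and digit extraction (Bartlett et al., 2019; Vardi et al., 2022). Its lower bound builds on the layerwise counting of Bartlett et al. (2019) and on the sample point method of real algebraic geometry (Basu et al., 2006). Basu and Vorobjov (2007) count homotopy types in general semialgebraic families. Recovering a graph from an alternating bilinear map, as in Lemma 11, is related to work of He and Qiao (2021).

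### 1.3 Notation and Definitions

Implied constants may depend on $k$, $d$ and $\varepsilon$, but not on $L$. We do not distinguish a simplicial complex $K$ from its underlying space, and $\operatorname{sd}K$ is its barycentric subdivision. Networks are added by placing them side by side. Carrying a value through a layer costs two neurons, as $t=\sigma(t)-\sigma(-t)$.

For $S\subseteq\mathbb R^n$, put $\operatorname{ray}(S)=\{\lambda s:\lambda\ge0,\ s\in S\}$. The *homogenization* $\hat Q$ of a network $Q$ has an additional input $\lambda$, and every bias $b$ is replaced by $b\lambda$. It has no biases, and $\hat Q(\lambda,\lambda x)=\lambda Q(x)$ for $\lambda\ge0$.

For a network $F$ of size $N$ and an input $x$, let $s(x)\in\{-,0,+\}^{N+1}$ list the signs of all pre-activations, with the output last. Let $\Sigma(F)$ be the set of all $s(x)$. Appendix A recalls that $\Sigma(F)$ determines the homotopy type of $D(F)$ and that
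$$|\Sigma(F)|\le3(2N+1)^{dL}.\tag{1}$$

The following sections explain the arguments and give the short proofs. The remaining proofs are in the appendix.

## 2 Upper Bound

The plan is to write a complex as the zero set of a nonnegative network. A point of $\operatorname{sd}K$ consists of barycentric coordinates $\lambda_0,\dots,\lambda_k$ and, for every $i$ with $\lambda_i>0$, an $i$-simplex $a_i$ of $K$. The only requirement is that these simplices are pairwise incident. We encode $\lambda_i$ and $a_i$ together as a point on one of finitely many rays. The simplex $a_i$ is then forgotten as $\lambda_i$ tends to zero, so the gluing is automatic, and what remains is to check a finite table.

We say that a network $P$ on $\mathbb R^{n+1}$ without biases *cuts out* a nonempty set $S\subseteq\mathbb R^n$ if $P\ge0$ and its zero set is $\operatorname{ray}(\{1\}\times S)$. A polytope $\{x:c_j\cdot x\le b_j\text{ for all }j\}$ is cut out by $\sigma(-\lambda)+\sum_j\sigma(c_j\cdot x-b_j\lambda)$. The following exact penalty principle imposes further conditions without adding layers.

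**Lemma 6.** *Let $P$ and $Q$ be networks on $\mathbb R^n$ without biases, with $P\ge0$ everywhere and $Q\ge0$ on $\{P=0\}$. For large $C$, the function $CP+Q$ is nonnegative and vanishes exactly on $\{P=Q=0\}$. If the weights are rational, $C$ can be chosen with polynomially many bits.*

In particular, if $P$ cuts out $S$ and a network $Q$ is nonnegative on $S$, then $CP+\hat Q$ cuts out $S\cap\{Q=0\}$, provided this set is nonempty. We call this step *imposing* $Q=0$. It lets us cut out any finite set once two auxiliary coordinates are added.

**Lemma 7.** *Let $S\subseteq\mathbb R^c$ consist of $m\ge1$ points, with $c$ fixed. There are labels $\alpha(s)\in\mathbb R^2$ such that $\{(\alpha(s),s):s\in S\}$ is cut out by a network with one hidden layer and size $O(m)$. With other labels, it is cut out by a network with two hidden layers and size $O(\sqrt m)$.*

**Proposition 8.** *Let $K$ be a $k$-dimensional complex with $m$ simplices, and let $d\ge9(k+1)^2$. Then $N_1(K)=O(m)$ and $N_2(K)=O(\sqrt m)$.*

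*Proof.* Name the simplices by distinct integers, let $V_i$ be the set of names of $i$-simplices, and put $p(a)=(1,a,a^2)$. For $i<j$, define
$$E_{ij}=\{(p(a),p(b)):a\in V_i,\ b\in V_j,\ a\text{ is a face of }b\},$$
$$R_{ij}=\big(p(V_i)\times\{0\}\big)\cup\big(\{0\}\times p(V_j)\big).$$
These sets have $O(m)$ points. Consider the system
$$y_i\in\operatorname{ray}(p(V_i)),\quad e_{ij}\in\operatorname{ray}(E_{ij}),\quad r_{ij}\in\operatorname{ray}(R_{ij}),\quad (y_i,y_j)=e_{ij}+r_{ij},\quad\sum_i\lambda_i=1,$$
where $y_i=\lambda_ip(a_i)$.

One half of $r_{ij}$ is zero. Comparing first coordinates therefore gives $e_{ij}=\mu\,(p(a),p(b))$ with $\mu=\min\{\lambda_i,\lambda_j\}$. If $\mu>0$, strict convexity of the parabola forces $a=a_i$ and $b=a_j$. Hence the $a_i$ with $\lambda_i>0$ form a chain of simplices, and the $y_i$ determine all other variables. Conversely, every point of $\operatorname{sd}K$ gives a solution. The solution set is compact, so its projection to the $y_i$ is a homeomorphism onto a copy of $\operatorname{sd}K$.

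There are $(k+1)^2$ ray conditions. We express each by Lemma 7, which adds a homogenizing coordinate and two label coordinates. These are determined by the original variables, because the points of each set are nonzero and lie on distinct rays. In total we use at most $9(k+1)^2$ coordinates. Let $F$ be the sum of these networks, of the absolute values of the linear equations, and of the absolute values of any unused coordinates. Then $F\ge0$ and $D(F)\cong K$. ∎

A deeper network can compute the auxiliary variables instead of receiving them as inputs. Suppose that the names lie in $\{0,\dots,M-1\}$. For $i\le j$, a *tester* is a network $Q_{ij}(a,b)$ that behaves as follows at the integer points of $[0,M-1]^2$: it is zero if $a\in V_i$, $b\in V_j$ and $a$ is a face of $b$, and it is positive otherwise.

**Proposition 9.** *Let $M=\omega^\gamma$ with integers $\omega\ge2$ and $\gamma\ge1$. Suppose that a $k$-dimensional complex $K$ has testers of size at most $S$ with at most $L'$ hidden layers. Then $K$ is homeomorphic to the zero set of a nonnegative network on $\mathbb R^{2k+1}$ of size $O(S+\gamma\omega)$ with $L'+O(\gamma)$ hidden layers.*

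To build testers, we pack $r$ entries of the table of faces into each weight and unpack them with the remaining layers.

**Proposition 10.** *Let $K$ be a $k$-dimensional complex with at most $m$ simplices, where $m\ge2$. Let $\omega\ge2$ and $1\le r\le m$ be integers, and put $g=\lceil\log_\omega m\rceil$. Then $K$ is homeomorphic to the zero set of a nonnegative network on $\mathbb R^{2k+1}$ with $O(rg)$ hidden layers and size $O(\sqrt{m/r}+rg\omega)$.*

*Proof of Theorem 2(1).* As before, surplus input coordinates are forced to be zero. The case $L=1$ is Proposition 8. For $L=\infty$, use Proposition 10 with $\omega=2$ and $r=\lceil m^{1/3}(\log m)^{-2/3}\rceil$.

For the remaining case, take $\omega=\lceil m^\varepsilon\rceil$. Then $g$ is bounded, and the network of Proposition 10 has at most $L_0r$ hidden layers for a constant $L_0$. If $L\ge L_0$, choose $r=\lfloor L/L_0\rfloor$. The size is $O(\sqrt{m/L})$, since $Lm^\varepsilon\le m^{1/3}\le\sqrt{m/L}$. If $2\le L<L_0$, use Proposition 8. ∎

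## 3 Networks with One Hidden Layer

The first part of Theorem 3 comes from lifting the input space onto a convex hypersurface. It uses the familiar way of making a piecewise linear function convex by adding absolute values along its breaking hyperplanes (see Brandenburg et al., 2025).

*Proof of Theorem 3(1).* By (1), $F$ is affine on every chamber of an arrangement of $r=N^{O(L)}$ hyperplanes $\{h_i=0\}$. Put $q=C\sum_i|h_i|$. For large $C$, the function $q+F$ is convex across every wall of the arrangement, and hence convex. Write $q=\max_j\ell_j$ and $q+F=\max_j\ell'_j$, with one affine function for each of the at most $(r+1)^d$ chambers. Define
$$G(x,z)=\Big(z-q(x)+2\sum_j\sigma(\ell_j(x)-z)\Big)+\sum_j\sigma(\ell'_j(x)-z).$$
This network has one hidden layer. The bracket is at least $|z-q(x)|$, and it is zero if $z=q(x)$. The last sum is nonnegative and vanishes exactly if $z\ge q(x)+F(x)$. Therefore $D(G)=\{(x,q(x)):F(x)\le0\}$. ∎

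The network $x\mapsto G(x,q(x))$ has two hidden layers and exactly the decision region $D(F)$. This gives a short direct answer to the question of Ergen and Grillo about two hidden layers.

The second part cannot use an additional coordinate. It also cannot approximate $F$ directly, because $D(F)$ may have features of arbitrarily different scales. We first move a triangulation adapted to $F$ onto an integer grid of polynomial size. All features then have inverse polynomial width, and approximating the function together with its gradient preserves the topology. Appendix C gives the details.

## 4 Lower Bound

We compare the number of homotopy types of small complexes with the number that small networks can produce.

**Lemma 11.** *For some $c_0>0$ and all large $m$, there are at least $2^{c_0m\log m}$ homotopy types of $2$-complexes that have at most $m$ simplices and the Betti numbers of a point.*

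The examples encode cubic graphs in their cup products modulo $3$.

On the side of networks, we must count the possible sets $\Sigma(F)$ for an architecture with $W$ weights. Such a set can have $N^{\Theta(L)}$ elements. Applying the usual layer by layer count to all of them gives only $2^{O(WL^2\log N)}$, which is too weak by a factor $L$ in the exponent. We avoid this loss by showing that the whole set is identified by just $2W$ of its elements and a little further information.

**Lemma 12.** *Let $\mathcal P$ be a finite set of real polynomials of degree at most $\Delta\ge1$ in $W$ variables. Let $A_1,\dots,A_t\subseteq\mathbb R^W$ be nonempty and pairwise disjoint, where $A_\nu$ is defined by prescribing the signs of the polynomials in a subset $\mathcal P_\nu\subseteq\mathcal P$. Let $T$ be the number of sequences of length at most $2W$ whose entries all lie in a common $\mathcal P_\nu$. Then $t\le T(8\Delta^2)^W$.*

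**Proposition 13.** *Fix $d$, and let $N\ge2$. The decision regions of networks on $\mathbb R^d$ of size at most $N$ with at most $L$ hidden layers have at most*
$$2^{O(N^2\min\{L\log N,\,N\})}$$
*homotopy types. For $L=1$, they have at most $2^{O(N\log N)}$.*

*Proof of Theorem 2(2).* If $N\le c\phi_L(m)$ with $c\le1$, then in each of the three cases Proposition 13 allows at most $2^{O(cm\log m)}$ homotopy types. For small $c$, this is at most $2^{(c_0/2)m\log m}$. Now apply Lemma 11. The argument works for every fixed $d$. ∎

## 5 Extensions of the Results

**Full-dimensional decision regions.** The networks $F$ of Section 2 are nonnegative, so their decision regions are thin. Lowering the output bias thickens them. Take a box containing $D(F)$ in its interior, and triangulate it so that $F$ is affine on every simplex. Outside the open box, $F$ attains a positive minimum. Choose $\delta>0$ below this minimum and below all positive values at vertices.

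Then $F-\delta$ is stable and $D(F-\delta)$ is a neighborhood of $D(F)$. It deformation retracts onto $D(F)$ by shrinking the barycentric coordinates of the vertices where $F>0$. Up to homotopy, Theorem 2 therefore also holds for stable networks.

**Individual spaces.** We now prove Theorem 4. The upper bound on $N_L(X)$ is Proposition 8. For the lower bound, a compact decision region is a complex of at most $|\Sigma(F)|$ polytopes, each with at most $N+1$ facets. By (1), its barycentric subdivision has $O((2N+1)^{dL+d})$ simplices.

The simplices of this subdivision can be named by chains of sign vectors. For rational weights, membership of a sign vector in $\Sigma(F)$ is a linear feasibility problem of polynomial bit size, by Appendix A. It can thus be decided by a circuit of polynomial size, which proves $\kappa(X)\le B(X)^{O(1)}$.

Conversely, a circuit describing a triangulation yields testers of polynomial size. Read the binary digits of both names by Lemma 14(b), and simulate the gates by $1-x$ and $\sigma(x+y-1)$. Proposition 9 with $\omega=2$, together with the bit bound in Lemma 6, gives $B(X)\le\kappa(X)^{O(1)}$. ∎

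**A gap that homology does not detect.** For Corollary 5, fix a finite acyclic $2$-complex with nontrivial fundamental group (Hatcher, 2002, Example 2.38). Let $X_n$ be the wedge of $2^n$ copies. Naming a simplex by its copy and its position in the copy shows $\kappa(X_n)=O(n)$, so Theorem 4 gives the small network.

By Grushko's theorem, $\pi_1(X_n)$ needs at least $2^n$ generators. A decision region is homotopy equivalent to a nerve with at most $|\Sigma(F)|^2$ edges. Hence (1) gives $9(2N+1)^{2dL}\ge2^n$. ∎

## 6 Conclusion, Limitations and Outlook

For a typical space, the second hidden layer reduces the required size to its square root. Any further constant number of layers saves only a constant factor, and unlimited depth reaches roughly the cube root. Exponential savings occur for spaces with a short description, such as the repeated annuli of Ergen and Grillo.

We have not determined the exact order when $L$ is finite and of the form $m^{1/3-o(1)}$. We also do not know whether the additional input in Theorem 3(1) can be avoided for networks that are not stable, or whether the bounds of Theorem 2 for one and two hidden layers hold in dimension $2k+1$.

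Our bounds are meant for fixed dimension, and the exponent in Theorem 3(2) grows exponentially with $d$. The constructions use large weights and do not address what training finds. It would be interesting to know how Theorem 2 changes when the weights are bounded and a margin is required.

## References

- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- S. Basu and N. Vorobjov. On the number of homotopy types of fibres of a definable map. *J. London Math. Soc.*, 2007.
- U. Bauer, M. Kerber, F. Roll and A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.*, 2023.
- K. Beshkov. Constructive bounds for the topological expressivity of neural networks. arXiv:2610.13931, 2026.
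- M. Bianchini and F. Scarselli. On the complexity of neural network classifiers. *IEEE Trans. Neural Netw. Learn. Syst.*, 2014.
- A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*. Cambridge University Press, 1999.
- B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.
- M.-C. Brandenburg, M. Grillo and C. Hertrich. Decomposition polyhedra of piecewise linear functions. *ICLR*, 2025.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- E. Ergen and M. Grillo. Topological expressivity of ReLU neural networks. *COLT*, 2024.
- R. Fenn and D. Sjerve. Basic commutators and minimal Massey products. *Canad. J. Math.*, 1984.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
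- J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.*, 2022.
- W. Guss and R. Salakhutdinov. On characterizing the capacity of neural networks using algebraic topology. arXiv:1802.04443, 2018.
- A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.
- X. He and Y. Qiao. On the Baer–Lovász–Tutte construction of groups from graphs. *European J. Combin.*, 2021.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
- G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. *IEEE Trans. Neural Netw.*, 2003.
- S. Lee, A. Mammadov and J. C. Ye. Defining neural network architecture through polytope structures of dataset. arXiv:2402.02407, 2024.
- O. Lupanov. A method of circuit synthesis. *Izv. VUZ Radiofizika*, 1958.
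- M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- J. Milnor. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 1964.
- A. Mukherjee and A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv preprint, 2017.
- G. Naitzat, A. Zhitnikov and L.-H. Lim. Topology of deep neural networks. *JMLR*, 2020.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- C. Shannon. The synthesis of two-terminal switching circuits. *Bell System Tech. J.*, 1949.
- G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- N. Wormald. The asymptotic distribution of short cycles in random regular graphs. *J. Combin. Theory Ser. B*, 1981.
- C. Yun, S. Sra and A. Jadbabaie. Small ReLU networks are powerful memorizers. *NeurIPS*, 2019.
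- J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

## Appendix A. Mathematical Background

### A.1 Polyhedral Geometry

Given a sign vector $s$, replace each ReLU of $F$ by the identity if its entry in $s$ is $+$, and by zero otherwise. The pre-activations become affine functions of the input, which we call *frozen at $s$*. Those of layer $\ell$ depend only on the entries of $s$ in earlier layers. Induction over the layers shows that $s(x)=s$ if and only if the frozen pre-activations have the signs $s$ at $x$. The same holds for the signs in any initial set of layers.

Write $s'\preceq s$ if $s'$ arises from $s$ by setting some entries to zero. By the same induction, $C_s=\{x:s(x)\preceq s\}$ is the polyhedron defined by the weak versions of these sign conditions. The cells $C_s$ with $s\in\Sigma(F)$ thus form a polyhedral complex with face poset $(\Sigma(F),\preceq)$. The decision region is the union of the cells whose last sign is not $+$.

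A family of $n$ affine functions on $\mathbb R^d$ takes at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign vectors. Applying this to one layer after another gives (1).

A finite union of closed convex sets in $\mathbb R^d$ is homotopy equivalent to its nerve (see Bauer et al., 2023). Cells intersect exactly if their sign vectors have a common lower bound in $\Sigma(F)$. Hence $\Sigma(F)$ determines the homotopy type of $D(F)$.

### A.2 Algebraic Geometry

We use the following standard results, with $\Delta\ge1$.

* **(A1)** Consider a finite family of affine functions on $\mathbb R^d$ that includes $1,x_1,\dots,x_d$. The signs of the maximal minors of its coefficient matrix determine which sign vectors the family takes. This is the fact that a chirotope determines its covectors (Björner et al., 1999).
* **(A2)** A family of $M\ge1$ real polynomials of degree at most $\Delta$ in $W$ variables takes at most $(8e\Delta M)^W$ sign vectors. This is a form of Warren's bound (Goldberg and Jerrum, 1995).
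* **(A3)** A subset of $\mathbb R^W$ defined by polynomial equations of degree at most $\Delta$ has at most $(2\Delta)^W$ connected components (Milnor, 1964).
* **(A4)** If $V\subseteq\mathbb C^W$ is an irreducible variety and $\deg P\le\Delta$, then the degrees of the irreducible components of $V\cap\{P=0\}$ sum to at most $\Delta\deg V$ (Heintz, 1983).

## Appendix B. Upper Bound

### B.1 Proof of Lemma 6

The cells of $P$ and $Q$ and the coordinate hyperplanes divide $\mathbb R^n$ into finitely many pointed cones on which both functions are linear. Fix a generator of every extreme ray. Choose $C$ so that $CP+Q>0$ at all generators with $P>0$. At the other generators, $CP+Q=Q\ge0$. Thus $CP+Q\ge0$ at every generator, with equality only if $P=Q=0$ there. The claim follows because every point is a nonnegative combination of the generators of one cone.

Each ray is defined by linear equations chosen among the coordinates and the frozen pre-activations. For rational weights, these have polynomial bit size. By Cramer's rule, so do suitable generators and the ratios $Q/P$ at them. ∎

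### B.2 Proof of Lemma 7

Choose $B\ge1$ with $S\subseteq[-B,B]^c$, and use coordinates $y_1,\dots,y_c$ on $\mathbb R^c$.

*One hidden layer.* Enumerate the points as $s_0,\dots,s_{m-1}$, and label $s_a$ by $(a,w)=(a,2Ba^2)$. The sequences $2Ba^2$ and $2Ba^2+s_{a,t}$, for $1\le t\le c$, have nonnegative second differences. Their piecewise linear interpolants $q_0$ and $q_t$ are therefore convex. Inside a large box, the conditions
$$0\le a\le m-1,\qquad w\ge q_0(a),\qquad w+y_t\ge q_t(a)$$
define a polytope by $O(m)$ inequalities. On this polytope, every summand of
$$Q=\operatorname{dist}(a,\mathbb Z)+(w-q_0(a))+\sum_t(w+y_t-q_t(a))$$
is nonnegative, and $Q$ is computed by one hidden layer of size $O(m)$. Imposing $Q=0$ leaves exactly the labelled points.

*Two hidden layers.* Put $n=\lceil\sqrt m\rceil$ and choose distinct labels $(a,b)\in\{0,\dots,n-1\}^2$. Let $T_{a,t}(b)$ be coordinate $t$ of the point labelled $(a,b)$, or $B+1$ if this label is unused. Interpolate linearly in $b$. On $[0,n-1]$, all the functions $T_{a,t}$ are affine functions of the same neurons $\sigma(b-j)$, $0\le j<n$.

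Start from the box $[0,n-1]^2\times[-B,B]^c$ and impose $\operatorname{dist}(a,\mathbb Z)+\operatorname{dist}(b,\mathbb Z)=0$. Let
$$H(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)=\max\{0,1-|u|\}$$
and
$$Q=\sum_{t=1}^c\Big(1-\sum_{a'=0}^{n-1}H\big((2B+2)(a-a')+y_t-T_{a',t}(b)\big)\Big).$$
This network has two hidden layers and size $O(n)$. On the current set, $|y_t-T_{a',t}(b)|\le2B+1$, so the terms with $a'\ne a$ vanish. There we have $Q=\sum_t\min\{1,|y_t-T_{a,t}(b)|\}$. Imposing $Q=0$ leaves exactly the labelled points. ∎

### B.3 Proof of Proposition 9

**Lemma 14.** *For an integer $0\le a<\omega^\gamma$, let $a^{(0)},\dots,a^{(\gamma-1)}$ be its digits in base $\omega$. Fix reals $c_i$ and integers $j_i$. Each of the following maps is computed by a network with $O(\gamma)$ hidden layers of width $O(\omega)$:*

* *(a) $v\mapsto\operatorname{dist}(v,\mathbb Z)$ on $[0,\omega^\gamma]$;*
* *(b) $(\lambda,\lambda a,\mu)\mapsto\mu\sum_ic_ia^{(i)}$ for $0\le\mu\le\lambda$, without biases;*
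* *(c) $(a,j)\mapsto\sum_{i:\,j_i=j}c_ia^{(i)}$ for $j\in\mathbb Z$.*

*Proof.* For (a), apply $v\mapsto\operatorname{dist}(v,\omega^i\mathbb Z)$ for $i=\gamma-1,\dots,0$. Each map preserves the distance to $\mathbb Z$. It is needed only on $[0,\omega^{i+1}]$, where it has $2\omega$ linear pieces.

For (b), read the digits from the top. Before digit $i$ is read, the network holds $v=\lambda(a\bmod\omega^{i+1})$. For $1\le h<\omega$, the number $t_h=\sigma(v-(h\omega^i-1)\lambda)$ is zero if $a^{(i)}<h$ and at least $\lambda$ otherwise. Hence
$$\sum_h\min\{\lambda,t_h\}=\lambda a^{(i)},\qquad\sum_h\min\{\mu,t_h\}=\mu a^{(i)}.$$
The first sum updates $v$ and the second updates the output.

For (c), do the same with $\lambda=\mu=1$, and add $c_i\,\sigma(a^{(i)}-\omega|j-j_i|)$ to the output at step $i$. ∎

To prove the proposition, use coordinates $(\lambda_i,u_i)_{i=0}^k$ on $\mathbb R^{2k+2}$. By Lemmas 6 and 14(a), we can cut out $\{0,\dots,M-1\}$ in every pair of coordinates. Let $P$ be the sum of these $k+1$ networks. Its zero set $J$ consists of the points with $\lambda_i\ge0$ and $u_i=\lambda_ia_i$ for some $a_i\in\{0,\dots,M-1\}$.

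Put $\mu_{ij}=\min\{\lambda_i,\lambda_j\}$. On $J$, Lemma 14(b) computes $\mu_{ij}a_i$ and $\mu_{ij}a_j$. Feeding these into the homogenized testers gives a network $Q$ without biases that equals
$$\sum_{i\le j}\mu_{ij}\,Q_{ij}(a_i,a_j)$$
on $J$. This is nonnegative. It vanishes exactly if the $a_i$ with $\lambda_i>0$ name $i$-simplices that form a chain. Apply Lemma 6 and restrict $CP+Q$ to the hyperplane $\sum_i\lambda_i=1$. The zero set is a linearly embedded copy of $\operatorname{sd}K$. ∎

### B.4 Proof of Proposition 10

Put $n=\lceil\sqrt{m/r}\rceil$, $\gamma=3g$ and $M=\omega^\gamma$. Name the simplices by distinct numbers
$$b=b_1+b_2\omega^g+b_3\omega^{2g},\qquad0\le b_1,b_2<n,\quad0\le b_3<r.$$
Lemma 14(b) recovers $b_1,b_2,b_3$ from $b$.

Let $T$ be any table that assigns values in $\{0,\dots,M\}$ to these triples. Pack it as
$$U(b_1,b_2)=\sum_{b_3=0}^{r-1}T(b_1,b_2,b_3)\,\omega^{(\gamma+1)b_3}.$$
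Let $U_t$ be the piecewise linear interpolant of $U(t,\cdot)$, and let $B\ge\max U$. On the grid,
$$U(b_1,b_2)=\sum_{t=0}^{n-1}\sigma\big(U_t(b_2)-B|b_1-t|\big).$$
Since the $U_t$ share their neurons, this takes two hidden layers of size $O(n)$. Lemma 14(c), applied to $r(\gamma+1)$ digits, then selects block $b_3$. Altogether, $T$ is evaluated with $O(rg)$ layers and $O(n+rg\omega)$ neurons.

For $i\le j$, let $T_h(b)$ be the name of the $h$-th $i$-face of $b$, for $1\le h\le\binom{j+1}{i+1}$. Put $T_h(b)=M$ if $b\notin V_j$. Then
$$Q_{ij}(a,b)=\min_h|a-T_h(b)|+\sigma(b_1-n+1)+\sigma(b_2-n+1)+\sigma(b_3-r+1)$$
is a tester of the same order of size and depth. Apply Proposition 9. ∎

## Appendix C. Proof of Theorem 3(2)

**Lemma 15.** *Let $r\ge2$, and consider at most $r$ hyperplanes and a bounded set in $\mathbb R^d$. Some box containing the set in its interior has a triangulation with the following properties. Every simplex lies on one closed side of every hyperplane. There is a homeomorphism onto another box that is affine on every simplex and sends the vertices to integer points of norm $r^{O(1)}$.*

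*Proof.* We use a cylindrical decomposition and induction on $d$, the case $d=0$ being trivial. The nonvertical hyperplanes are graphs of distinct affine functions $\ell_1,\dots,\ell_p$ on $\mathbb R^{d-1}$. Apply the induction hypothesis to the projections of the vertical hyperplanes and to the nonempty sets $\{\ell_i=\ell_j\}$ with $i<j$. These are at most $r^2$ hyperplanes. Add constants $\ell_0$ and $\ell_{p+1}$ that lie strictly below and above all other $\ell_i$ on the base box, and that enclose the given set.

On every base simplex, the functions $\ell_i$ are totally ordered. The region between two consecutive graphs is a prism in which some vertical edges may have length zero. Triangulate it by raising the vertices from the lower graph to the upper graph one at a time, following a fixed order of all base vertices. These triangulations fit together.

At every base vertex $v$, replace $\ell_i(v)$ by the integer $|\{j:\ell_j(v)<\ell_i(v)\}|$. This preserves all equalities and strict inequalities at $v$, and turns $\ell_0$ and $\ell_{p+1}$ into the constants $0$ and $p+1$. Extend affinely over the integer realization of the base. The same recipe now yields an isomorphic triangulation of a box with integer vertices. ∎

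**Step 1: moving to a grid.** Suppose that $f$ and $f'$ are affine on the simplices of the same triangulated box and have the same nonzero sign at every vertex. Multiply the barycentric coordinate of each vertex $v$ by $f(v)/f'(v)$ and renormalize. This homeomorphism carries $\{f\le0\}$ onto $\{f'\le0\}$. Moreover, every homeomorphism between boxes extends radially to $\mathbb R^d$.

As in Section 3, $F$ is affine on the chambers of an arrangement of $r=N^{O(L)}$ hyperplanes. Apply Lemma 15 to this arrangement and to the box from the definition of stability. By the preceding observation, we may replace $F$ by $F-\delta$ for a small $\delta>0$, chosen so that it is also nonzero at the new vertices. We then transport it to the integer box $\Pi$ and apply the observation again.

It now suffices to treat a function $f$ that is affine on the simplices of $\Pi$, takes the values $\pm1$ at the vertices, and equals $1$ on the boundary. Extend it by $1$ outside $\Pi$. Let $R=r^{O(1)}$, with $R\ge2$, bound the diameter of $\Pi$.

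**Step 2: directions of increase.** By Cramer's rule, the barycentric coordinates and $f$ are $R^{O(1)}$-Lipschitz on $\Pi$. Put $U=\{|f|\le1/2\}$. At each $x\in U$, some positive vertex $v^+$ and some negative vertex $v^-$ have barycentric coordinate at least $1/(4d+4)$. Hence there is a radius $\rho=R^{-O(1)}\le1$, independent of $x$, such that the ball of radius $\rho$ about $x$ lies in $\Pi$ and both coordinates are positive on it. Every simplex meeting this ball contains both vertices. On the ball, the derivative of $f$ along $e_x=v^+-v^-$ therefore equals $2$.

**Step 3: approximation.** Convolve $f$ with a smooth probability density supported in a ball of radius $\rho/2$, obtained by rescaling a fixed density. Decreasing $\rho$ by a polynomial factor, we obtain a function $\tilde f$ with $|\tilde f-f|\le1/8$. Its derivative along $e_x$ is $2$ within distance $\rho/2$ of $x$, and its derivatives up to order $d+2$ are bounded by $R^{O(1)}$.

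Extend $\tilde f-1$ periodically, with period $2R$ in every coordinate. Its Fourier coefficient at a nonzero frequency $\eta\in\mathbb Z^d$ is at most $R^{O(1)}|\eta|^{-d-2}$ in absolute value. A partial Fourier sum with $R^{O(1)}$ terms therefore approximates $\tilde f$ and its gradient on $\Pi$ to within $1/(16R)$.

Each term is a sinusoid in one linear form, with polynomially bounded amplitude and frequency. Replace it by its piecewise linear interpolant at $R^{O(1)}$ nodes. We obtain a network $g$ with one hidden layer and size $R^{O(1)}$ such that, on $\Pi$,
$$|g-f|\le1/4,\qquad\|\nabla g-\nabla\tilde f\|\le1/R$$
wherever the gradient exists. Within distance $\rho/2$ of $x\in U$, every linear piece of $g$ has derivative at least $1$ along $e_x$.

**Step 4: the homeomorphism.** Combine the vectors $e_x$ by a smooth partition of unity subordinate to these open balls. This gives a vector field near $U$ along whose integral curves both $f$ and $g$ increase at rate at least $1$. Since $U$ is compact, the flow identifies it with $\{f=0\}\times[-1/2,1/2]$, with $f$ as the second coordinate.

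On every fiber, $g$ increases strictly from a negative to a positive value. Its unique zero depends continuously on the fiber. Reparametrize each fiber piecewise linearly, fixing its endpoints and moving this zero to $0$, and extend by the identity outside $U$. As $f$ and $g$ have the same sign on $\Pi\setminus U$, this homeomorphism carries $\Pi\cap\{g\le0\}$ onto $\{f\le0\}$.

Finally, write $\Pi=\{h_1\le0,\dots,h_{2d}\le0\}$ and put $G=g+C\sum_i\sigma(h_i)$. The function $g$ is Lipschitz and at least $3/4$ on the boundary of $\Pi$. For large $C$, the network $G$ is therefore positive outside $\Pi$, and $D(G)=\Pi\cap\{g\le0\}$. ∎

## Appendix D. Lower Bound

### D.1 Proof of Lemma 11

For even $n$, there are $n^{3n/2-o(n)}$ labelled cubic graphs on $n$ vertices, and the fraction with girth at least five tends to a positive limit (Bollobás, 1980; Wormald, 1981). Hence there are at least $n^{n/2-o(n)}$ such graphs $\Gamma=(V,E)$ up to isomorphism.

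Let $X_\Gamma$ be the presentation complex with generators $x_v$ for $v\in V$ and $z_e$ for $e\in E$, and with relators
$$x_v^3\quad(v\in V),\qquad x_ux_vx_u^{-1}x_v^{-1}z_e^3\quad(e=uv\in E).$$
It has a triangulation with $O(n)$ simplices. Its cellular boundary map in degree two is three times the identity matrix. Thus it has the Betti numbers of a point, and both $H^1(X_\Gamma;\mathbb F_3)$ and $H^2(X_\Gamma;\mathbb F_3)$ equal $\mathbb F_3^{V\sqcup E}$. It remains to recover $\Gamma$ from the cup product.

Up to a global sign, the cup product of $\alpha,\beta\in H^1$ takes the value
$$\sum_{i<j}\epsilon_i\epsilon_j\,\alpha(g_i)\beta(g_j)+\sum_{i:\,\epsilon_i=-1}\alpha(g_i)\beta(g_i)$$
on a relator $g_1^{\epsilon_1}\cdots g_t^{\epsilon_t}$ with $\epsilon_i=\pm1$ (see Fenn and Sjerve, 1984). Modulo $3$, this is zero on $x_v^3$, and it is $\alpha_u\beta_v-\alpha_v\beta_u$ on the relator of the edge $uv$.

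Let $S=\{v\in V:\alpha_v\ne0\}$, and let $\bar S$ consist of $S$ and its neighbors. Then $\alpha\smile\beta=0$ exactly if $\beta$ vanishes on $\bar S\setminus S$ and is proportional to $\alpha$ on every component of the induced graph $\Gamma[S]$. Consequently, the rank of $\beta\mapsto\alpha\smile\beta$ is $|\bar S|$ minus the number of these components.

This rank is $0$ for empty $S$ and $3$ for $|S|=1$. For $|S|\ge2$ it is at least $5$, by the girth condition. Indeed, if $\Gamma[S]$ has an edge, its endpoints and their neighbors are six vertices, none of which lies in another component. Otherwise, two vertices of $S$ have at least five neighbors, all outside $S$.

Modulo the classes of rank zero, the vertices of $\Gamma$ are therefore the lines spanned by classes of rank three. Two vertices are adjacent exactly if the product of their classes is nonzero. Hence the homotopy type of $X_\Gamma$ determines $\Gamma$. ∎

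### D.2 Proof of Lemma 12

Choose points $\theta_\nu\in A_\nu$. For every $P\in\mathcal P$, choose $\delta_P>0$ smaller than all nonzero values $|P(\theta_\nu)|$. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. We can therefore also arrange that no $W+1$ equations $P=\pm\delta_P$ with distinct $P$ have a common solution. We now encode each $A_\nu$ in two steps.

*Equations.* Start with $V=\mathbb C^W$. As long as some polynomial of $\mathcal P_\nu$ with prescribed sign zero does not vanish identically on $V$, intersect $V$ with its zero set and pass to an irreducible component containing $\theta_\nu$. The dimension drops each time, so this uses at most $W$ polynomials. By (A4), a given sequence of polynomials has at most $\Delta^W$ possible outcomes $V$.

Let $V'$ be the real zero set of all members of $\mathcal P$ that vanish on $V$. It is determined by $V$, contains $\theta_\nu$, and satisfies all equations of $A_\nu$.

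*Inequalities.* Let $s_P=\pm1$ be the prescribed signs of the remaining polynomials of $\mathcal P_\nu$. The closed set
$$A'=V'\cap\{s_PP\ge\delta_P\text{ for all these }P\}$$
contains $\theta_\nu$ and lies in $A_\nu$. Choose a point of $A'$ at which the set $I$ of tight inequalities is maximal under inclusion. Then $|I|\le W$. Let $Z$ be the connected component of
$$V'\cap\{s_PP=\delta_P\text{ for }P\in I\}$$
through this point. The set $Z\cap A'$ is closed in $Z$. It is also open in $Z$, because no inequality outside $I$ can be tight on it. Hence $Z\subseteq A_\nu$.

Since the $A_\nu$ are disjoint, $Z$ determines $\nu$. In turn, $Z$ is determined by the following data:

* a sequence of at most $2W$ members of $\mathcal P_\nu$;
* the position where its equations end;
* the outcome $V$;
* the signs on $I$;
* a connected component, of which there are at most $(2\Delta)^W$ by (A3).

Therefore $t\le T(W+1)\Delta^W2^W(2\Delta)^W\le T(8\Delta^2)^W$. ∎

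### D.3 Proof of Proposition 13

There are at most $2^N$ architectures of size at most $N$. Fix one, with $W$ weights and, without loss of generality, $L\le N$ hidden layers. We have $W=O(N^2)$, and $W=O(N)$ if $L=1$. Write $\Sigma(\theta)$ for the set of sign vectors of the network with weights $\theta$. By Appendix A.1, it suffices to count these sets.

For a sign vector $s$, form the coefficient matrix of the pre-activations frozen at $s$, together with $1,x_1,\dots,x_d$. Let $\mathcal M_s$ be its family of maximal minors. These are $N^{O(1)}$ polynomials in $\theta$ of degree at most $\Delta=(d+1)(L+1)$. Put
$$\mathcal P(\theta)=\bigcup_{s\in\Sigma(\theta)}\mathcal M_s.$$

We claim that if $\theta'$ gives all members of $\mathcal P(\theta)$ the same signs as $\theta$ does, then $\Sigma(\theta')=\Sigma(\theta)$. Suppose inductively that both networks realize the same sign vectors on the first $\ell-1$ layers. Each such prefix extends to some $s\in\Sigma(\theta)$. By (A1), the signs of $\mathcal M_s$ determine which extensions of the prefix to layer $\ell$ are realized. This proves the claim.

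Choose one $\theta_\nu$ for every possible set $\Sigma$. Let $A_\nu$ consist of the parameters that have the same signs as $\theta_\nu$ on $\mathcal P(\theta_\nu)$. By the claim, these sets are disjoint, so Lemma 12 applies.

To bound $T$, let $T'$ be the number of tuples $(s(x^1),\dots,s(x^{2W}))$ that arise from one parameter vector and $2W$ inputs. Choosing a minor for each entry and a length shows $T\le T'N^{O(W)}$. Trivially,
$$T'\le3^{2W(N+1)}.$$
For a second bound, regard $\theta,x^1,\dots,x^{2W}$ together as $(2d+1)W$ variables. Once the signs in the earlier layers are fixed, the pre-activations of the next layer at these inputs are at most $2WN$ polynomials of degree at most $L+2$. By (A2), they take $N^{O(W)}$ sign vectors. Multiplying over the $L+1$ layers gives $T'\le N^{O(WL)}$.

Lemma 12 now bounds the number of sets $\Sigma(\theta)$ by $2^{O(W\min\{L\log N,\,N\})}$. Inserting the bounds on $W$ and summing over the architectures completes the proof. ∎
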